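# A Polynomial Lower Bound for Joint Pricing and Scheduling of EV Charging with Vehicle-to-Vehicle Transfers

Claude

*Autonomous unpublished manuscript*

## Abstract

Bostandoost, Sun, Joe-Wong and Hajiesmaili study a capacity-limited station that posts a price to each arriving electric vehicle (EV) and fully charges every EV that accepts. They obtain a competitive ratio of $O(\ln\theta)$, where $\theta$ measures the spread of values and stays. We show that no logarithmic guarantee is possible once parked EVs may lend energy to one another, both online and in the offline benchmark. Even with free electricity and arbitrarily small charging rates, the ratio of every randomized algorithm is $\Omega(\sqrt\theta/\ln\theta)$ when values and stays have equal spread.

We also give posted-price algorithms showing that the construction is nearly tight for a flat tariff, small rates and lossless transfers. Let $\rho$ be the spread of net values per unit of energy and $\delta\ge8$ the spread of stays. The optimal randomized ratio is $\Theta(\delta\ln(\rho/\delta)/\ln\delta)$ for $\rho\ge\delta\ln\delta$, and $\Theta(\ln\delta)$ for bounded $\rho$. It is always $O(\sqrt\theta)$, and we determine it within a factor $O(\ln^2\delta)$ for every $\rho$.

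## 1 Introduction

The grid connection of a charging station limits how much power it can sell. Bidirectional chargers offer a way around this limit. An EV parked for the day can lend energy to a driver in a hurry and be refilled before its owner returns. Such vehicle-to-vehicle (V2V) transfers let the station briefly deliver much more power than it draws.

For one-way chargers, Bostandoost et al. [1] show that posted prices achieve an $O(\ln\theta)$ competitive ratio in social welfare, while promising each admitted EV its full demand. Their model already lets the operator shape each EV's charging over time. Allowing negative charging power looks like a small further step, and it raises a question: *can an online operator still come within a logarithmic factor of the optimum?*

It cannot. With transfers, an admitted EV is both a load and a source. A few EVs with suitably staggered departures can form a relay that concentrates a long period of grid supply into one short interval. The relay works only near those departures, so the operator would have to choose its members before learning when it will be needed.

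Section 2 defines the model. Section 3 presents the algorithms, states the results and proves the lower bound. Section 4 proves the upper bounds, Section 5 reviews earlier work, and Section 6 concludes.

### 1.1 Contributions

Assume a flat tariff and small rates, and let $\rho$ and $\delta\ge 8$ be the value and stay ratios defined in Section 2. Our main result, Theorem 2, is the lower bound

$$\Omega\!\left(\min\{\rho,\delta\}\cdot\frac{1+|\ln(\rho/\delta)|}{\ln\delta}\right).$$

It applies to randomized algorithms that see the private values and may revise future schedules at any time. With free electricity, a polynomial bound persists when each transfer loses a constant fraction of its energy.

Theorem 1 gives two upper bounds. A deterministic algorithm that passes energy debts through a hierarchy of time scales has ratio $O(\rho\ln\delta)$. A randomized algorithm that recruits lenders in advance matches the lower bound up to a constant whenever $\rho\ge\delta\ln\delta$.

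**Table 1.** Competitive ratios for small requests. The last three rows assume a flat tariff and lossless transfers.

| Work | Scheduling | Transfers | Ratio |
|---|---|---|---|
| [4] | No | No | $\Theta(\ln\rho\delta)$ |
| [5], [6] | No | No | $(1+o(1))\ln\rho\delta$ |
| [1] | Yes | No | $O(\ln\theta)$ |
| This work, $\rho=O(1)$ | Yes | Yes | $\Theta(\ln\delta)$ |
| This work, $\rho\ge\delta\ln\delta$ | Yes | Yes | $\Theta(\delta\ln(\rho/\delta)/\ln\delta)$ |
| This work, worst case given $\theta$ | Yes | Yes | $\Omega(\sqrt\theta/\ln\theta)$ and $O(\sqrt\theta)$ |

### 1.2 The Significance of the Theoretical Results

The problems in [1, 4, 5, 6] are packing problems: admitting a request can only make others harder to serve. Their lower bounds carry over to our model, but they are logarithmic. Transfers make requests complementary, and Theorem 2 shows that this raises the ratio exponentially. The sign constraint on charging power is therefore essential to the guarantee of [1].

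An operator can always ignore the option to discharge, so transfers never reduce its achievable welfare. The theorem says that most of the welfare they create can be out of reach online. The upper bounds identify the cause. Both values and stays must vary widely, since the ratio is logarithmic when either spread is bounded.

## 2 Problem Statement

We follow the notation of [1]. A station has capacity $C$ and a known tariff $p(t)\in[p^{\min},p^{\max}]$. EV $n$ arrives at time $a_n\ge0$ and reports its departure $d_n$, demand $E_n$ and rate limit $R_n$. Its stay is $\ell_n=d_n-a_n$, and its value $v_n$ is private. Requests with $E_n>R_n\ell_n$ cannot be served and are discarded.

**Offline social welfare maximization problem.** Let $x_n\in\{0,1\}$ indicate admission. Let $y_n(t)$ be the power into EV $n$, which is zero outside $[a_n,d_n)$. Write $s_n(t)=\int_0^t y_n$ for its accumulated charge and $g=\sum_n y_n$ for the grid draw. The objective is to maximize $\sum_n v_nx_n-\int pg$ subject to

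$$|y_n(t)|\le R_n,\qquad 0\le s_n(t)\le E_nx_n,\qquad s_n(d_n)=E_nx_n,\qquad 0\le g(t)\le C. \tag{1}$$

An EV may thus lend only energy received during this visit, and nothing is sold to the grid. Adding the constraint $y_n\ge0$ recovers the problem of [1].

**Online problem.** Requests are revealed one at a time in order of arrival. The operator rejects each request or posts a price, which the EV accepts if it is at most $v_n$. Charging decisions may depend only on requests seen so far and must always satisfy (1). An algorithm is $c$-competitive if $\mathrm{OPT}\le c\,\mathbb E[\mathrm{ALG}]$ on every fixed instance. The horizon may be arbitrarily long.

Continuous time is only a convenience. If arrivals and departures lie on slot boundaries, as in [1], averaging a schedule over each slot preserves (1) and uses no future information. Our lower bound instances are already slotted.

**Assumptions.** We use the four assumptions of [1], with an explicit bound in the first.

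1. *Small rates:* $R_n\le\varepsilon C$ for a fixed $0<\varepsilon\le1/(32H)$, with $H$ as in Table 2.
2. *Bounded value density:* $v_n/E_n\in[L,U]$.
3. *Bounded stays:* $\ell_n\in[D^{\min},D^{\max}]$. We take $\delta\ge8$ throughout.
4. *Bounded prices:* $0\le p^{\min}\le p^{\max}<L$.

**Table 2.** Notation.

| Symbol | Definition |
|---|---|
| $\delta$ | $D^{\max}/D^{\min}$ |
| $\rho$ | $(U-p^{\max})/(L-p^{\max})$ |
| $\theta$ | $U\delta/(L-p^{\max})$, as in [1]; $\theta\ge\rho\delta$, with equality at zero cost |
| $\Lambda$, $H$ | $\log_2\delta$ and $\lceil\Lambda\rceil+1$ |

**Normalization.** Choose units so that $C=D^{\min}=1$. Under a flat tariff, replacing $v_n$ by $(v_n-p^{\max}E_n)/(L-p^{\max})$ gives an equivalent problem with zero cost and densities in $[1,\rho]$. We work with this problem.

For a general tariff, put $M=(L-p^{\min})/(L-p^{\max})$. Since $g\ge0$, the welfare of any solution, divided by $L-p^{\max}$, lies between its normalized value and $M$ times that value. Theorems 1 and 2 therefore hold for every tariff up to a factor $M$.

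## 3 Algorithms and Results

### 3.1 Two Online Posted-Pricing Algorithms

The first algorithm fills EVs early and then borrows from them. Each loan is repaid more slowly by other EVs and the grid.

A *node* of level $j\in\{0,\dots,H-1\}$ is an interval $I=[u,u+h)$, where $h=2^j$ and $u$ is a nonnegative multiple of $h$. For $j>0$, its children are its two halves.

A *booking* made at time $t$ asks for energy $e$ at constant power over $[t,t+\ell)$, where $1\le \ell\le\delta$. Its level is $\lceil\log_2\ell\rceil$. An admitted EV receives power from its granted bookings until the time $f_n$ at which it has received $E_n$. All its bookings then stop delivering.

EV $n$ is a *lender* for $I$ if $f_n\le u$ and $d_n\ge u+3h$. Define

$$c_n(I)=\min\{E_n,hR_n\},\qquad \Gamma(I)=h+\sum_{\text{lenders } n}c_n(I).$$

The value $\Gamma(I)$ is known at time $u$. Let $w(I)$ be the total energy of the bookings granted so far at times in $I$ whose level is at most that of $I$.

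> **Algorithm 1 (rolling loans).**
> 1. A booking at time $t$ can be granted if $w(I)<\Gamma(I)/(8H)$ for every node $I\ni t$ whose level is at least the booking's.
> 2. When EV $n$ arrives, try to book energy $E_n$ for duration $\ell_n$. If this succeeds, post the price $E_n$, which the EV accepts. Otherwise reject it.
> 3. At each time $a_n,a_n+1,\dots$ before $f_n$, try to book a *top-up* of duration 1 for admitted EV $n$. Its energy is the smaller of $R_n-E_n/\ell_n$ and the EV's remaining demand.
> 4. Let $q_I(t)$ be the power needed for the bookings made in $I$ at the level of $I$, plus the power needed to repay the loans of its children. Take the fraction $h/\Gamma(I)$ of it from the grid and borrow the fraction $c_n(I)/\Gamma(I)$ from each lender.
> 5. Repay the loans of $I$ at constant power during $[u+2h,u+3h)$.

The second algorithm sells energy at a given unit price $\pi\ge 1$. It draws three parameters independently:

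- $b\in\{1,2,4,\dots,2^{H-1}\}$, each with probability $1/(4\sqrt b)$;
- $\kappa\in\{1,2,4,\dots\}$, each with probability $1/(4\sqrt\kappa)$;
- $\tau$, uniformly among the powers of two in $[\delta^{1/4},\delta^{1/2}]$.

With the leftover probability, or if $\kappa>1$ and $\Lambda\kappa b>\tau$, it rejects everyone.

Partition time into *blocks* of length $b$ and *epochs* $[iQ,(i+1)Q)$, where $Q=\kappa\tau$. A *customer* is an EV with stay in $(b/2,b]$ and density at least $\pi$. To *sell* means to post the price $\pi E_n$ to EVs with stay in $(b/2,b]$ and to charge those that accept at power $E_n/\ell_n$. Exactly the customers accept. Sales are counted at arrival.

> **Algorithm 2 (lending teams).** If $\kappa=1$, sell from the grid while the current block's sales are below $b/8$. If $\kappa>1$, proceed as follows.
> 1. EV $n$ is *eligible* for team $i$ if $E_n\le\tau R_n$, $a_n<(i+1)Q$ and $d_n\ge(i+3)Q$. A team is *complete* once its total demand is at least $Q/8$.
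> 2. An arriving EV that is eligible for an incomplete team is admitted at price $E_n$ and joins all such teams.
> 3. During epochs $i-1,\dots,i+2$, the grid feeds each present member of team $i$ at power $E_n/Q$. An EV in several teams gets one feed. When the EV is full, the feed is reduced just enough to prevent overcharging.
> 4. A block $[t,t+b)$ in epoch $i$ is *open* if team $i$ was complete by time $t-\tau$. In an open block, sell while the block's sales are below $\kappa b/64$ and the epoch's sales are below $\tau/32$. The members of team $i$ supply these customers in proportion to their demands $E_n$.
>
> All other requests are rejected.

### 3.2 Main Results

**Theorem 1.** *Under Assumptions 1–4 and a flat tariff:*

*(i) Algorithm 1 is $40H\rho$-competitive.*

*(ii) If $\rho\ge\gamma:=\delta/\ln^2\delta$, a random mixture of Algorithms 1 and 2 has ratio $O\!\big(\frac{\delta}{\ln\delta}\ln\frac{2\rho}{\gamma}\big)$.*

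The proof is in Section 4. The constant in (ii) is large, and the purpose of that bound is to show that the following lower bound is tight.

**Theorem 2.** *Under Assumptions 1–4 and a flat tariff, let*

$$N=\lfloor\delta/4\rfloor,\quad \mu=\min\{\rho,N\},\quad K=\lfloor2N/\mu\rfloor,\quad k=\lceil\log_KN\rceil,\quad m=\lfloor\log_2(\rho/\mu)\rfloor.$$

*However small $\varepsilon$ is, every randomized online algorithm, even one that observes the values, has ratio at least*

$$\frac{\mu\,(1+m/2)}{27k}=\Omega\!\left(\min\{\rho,\delta\}\cdot\frac{1+|\ln(\rho/\delta)|}{\ln\delta}\right).$$

*Proof.* We give a distribution over instances and apply Yao's principle [10]. Note that $N,K\ge2$. Put $X=N/k$ and $\lambda_j=\min\{K^j,N\}$ for $0\le j\le k$, so that $\lambda_0=1$ and $\lambda_k=N$. For $j<k$, define

$$e_j:=\lambda_0+\dots+\lambda_{j+1}\le2\lambda_j+\lambda_{j+1}\le\min\{2K\lambda_j,\,3N\}. \tag{2}$$

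**The instance.** Draw $S$ uniformly from $\{1,\dots,N\}$. Independently, draw $V\in\{0,\dots,m\}$ with $\Pr[V\ge i]=2^{-i}$.

- At each time $s=1,\dots,S$, groups $G(s,0),\dots,G(s,k-1)$ arrive. Group $G(s,j)$ has total demand $X$, density 1 and departure time $s+N+e_j$. Its EVs satisfy $E_n=\lambda_jR_n$.
- At time $S+N$, *rush groups* $i=0,\dots,V$ arrive in this order. Rush group $i$ has total demand $X$, density $\mu2^i$ and stay 1. Its EVs satisfy $E_n=R_n$.

All stays lie in $[1,4N]\subseteq[1,\delta]$, and all densities lie in $[1,\rho]$. Every EV can be given the same rate limit $R\le\varepsilon$, by choosing $R$ so that each $X/(\lambda_jR)$ is an integer.

**The offline relay.** Admit $G(S,0),\dots,G(S,k-1)$ and rush group $V$. During $[S,S+N)$, fill each of the $k$ parked groups from the grid at power $1/k$. Starting at $S+N$, take consecutive intervals $P_0,\dots,P_k$ of lengths $\lambda_0,\dots,\lambda_k$.

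- During $P_0$, group $G(S,0)$ empties into the rush group.
- During $P_j$, for $1\le j<k$, group $G(S,j)$ empties into $G(S,j-1)$.
- During $P_k$, the grid refills $G(S,k-1)$ at power $X/N\le1$.

Group $G(S,j)$ is filled at power $X/N$, emptied at power $X/\lambda_j$ and refilled at power $X/\lambda_{j+1}$. None of these exceeds its total rate limit $X/\lambda_j$. It is full again at the end of $P_{j+1}$, which is its departure time. The schedule is therefore feasible, and

$$\mathbb E[\mathrm{OPT}]\ge\mu X\,\mathbb E[2^V]=\frac{\mu N(1+m/2)}{k}. \tag{3}$$

**The online welfare.** Fix a deterministic algorithm. Let $z_{s,j}$ be the demand it admits from $G(s,j)$. This amount is the same for every $S\ge s$ and every $V$. When $S=N$, all groups are offered, and all admitted demand must be delivered by time $5N$. Hence

$$\sum_{s,j}z_{s,j}\le5N. \tag{4}$$

Given $S$, let $r_i$ be the demand admitted from rush group $i$ if that group is offered. When $V=m$, all these amounts must be delivered during $[S+N,S+N+1)$. Group $G(s,j)$ is present then only if $0\le S-s<e_j$, and it can supply at most $z_{s,j}/\lambda_j$. Thus

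$$\sum_{i=0}^m r_i\le1+\sum_{s,j}\frac{z_{s,j}}{\lambda_j}\,\mathbf 1\{0\le S-s<e_j\}.$$

Each indicator has expectation at most $e_j/N$. By (2) and (4), $\mathbb E\sum_ir_i\le1+10K\le11K$.

Given $S$, the expected value from rush groups is $\sum_i2^{-i}\mu2^ir_i=\mu\sum_ir_i$. Therefore

$$\mathbb E[\mathrm{ALG}]\le5N+11K\mu\le27N.$$

Dividing (3) by this bound proves the explicit statement.

For the asymptotic form, $K\le2N$ gives $k\le3\ln N/\ln K$. Writing $\ln^+=\max\{\ln,0\}$, we also have $\mu=\Theta(\min\{\rho,\delta\})$, $\ln K=\Theta(1+\ln^+(\delta/\rho))$ and $1+m=\Theta(1+\ln^+(\rho/\delta))$. ∎

**Extra capacity.** If only the online station has capacity $c\ge1$, the same calculation gives $\mathbb E[\mathrm{ALG}]\le27cN$. A constant-factor upgrade of the connection therefore does not help asymptotically.

**Lossy transfers.** Suppose electricity is free and only a fraction $\eta$ of discharged energy reaches its recipient. Give $G(s,j)$ demand $\eta^{k-1-j}X$ and each rush group demand $\eta^kX$, keeping the ratios $E_n/R_n$ and rates at most $\varepsilon$. The relay remains feasible and the online estimate is unchanged, so the lower bound is multiplied by $\eta^k$. For $\rho\le\sqrt N$ we have $k\le2$, and the ratio is at least $\eta^2\rho/54$. For fixed $\eta>0$ and $\rho=N2^{-\sqrt{\log_2N}}$, it is at least $\theta^{1/2-o(1)}$.

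**Corollary 3.** *Under Assumptions 1–4 and a flat tariff, the optimal randomized ratio for problem (1) is:*

*(a) $\Theta(\delta\ln(\rho/\delta)/\ln\delta)$ if $\rho\ge\delta\ln\delta$;*

*(b) $\Theta(\ln\delta)$ if $\rho=O(1)$;*

*(c) within a factor $O(\ln^2\delta)$ of the bound in Theorem 2 for every $\rho$;*

*(d) always $O(\sqrt\theta)$, and $\Omega(\sqrt\theta/\ln\theta)$ at zero cost when $\rho=\delta$.*

*Proof.* We have $\ln(2\rho/\gamma)=\ln(2\rho/\delta)+2\ln\ln\delta$. This gives (a), and also (c) for $\rho\ge\delta$. For $\rho<\delta$, part (c) follows from Theorem 1(i).

The lower bound in (b) is the classical one for intervals [3]. Draw $V$ as above, with $m=\lfloor\Lambda\rfloor$. At time 0, offer groups of total rate 1 with stays $1,2,\dots,2^V$, density 1 and $E_n=R_n\ell_n$. These EVs must charge at full rate throughout, so the admitted rates sum to at most 1. Hence $\mathbb E[\mathrm{ALG}]\le1$, while $\mathbb E[\mathrm{OPT}]\ge1+m/2$.

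For (d), if $\rho\le\gamma$ then $\rho\ln\delta\le\sqrt{\rho\delta}$. If $\rho=y\gamma$ with $y\ge1$, the bound of Theorem 1(ii) is $O(\sqrt{\rho\delta}\,\ln(2y)/\sqrt y)=O(\sqrt\theta)$. The lower bound is Theorem 2. ∎

## 4 Competitive Analysis

### 4.1 Roadmap for the Proof

Fix an optimal offline solution, with powers $y_n^*$ and charges $s_n^*$. Let $X_\pi$ be the total demand it admits from EVs of density at least $\pi$. Theorem 1 follows from two statements about energy.

**Lemma 4.** *Algorithm 1 is feasible, and the demand $A$ that it admits satisfies $X_1\le40HA$.*

**Lemma 5.** *Algorithm 2 is feasible, and its expected sales at unit price $\pi$ are $\Omega(X_\pi\Lambda/\delta)$.*

Part (i) holds because $\mathrm{OPT}\le\rho X_1$ and $\mathrm{ALG}\ge A$.

For part (ii), let $\Pi=\{\gamma,2\gamma,4\gamma,\dots\}\cap[\gamma,\rho]$, and note that $\gamma>1$. With probability $1/2$ run Algorithm 1. Otherwise run Algorithm 2 with $\pi$ uniform in $\Pi$. Rounding densities gives

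$$\mathrm{OPT}\le\gamma X_1+2\sum_{\pi\in\Pi}\pi X_\pi.$$

By the two lemmas, this is $O(\gamma H+|\Pi|\delta/\Lambda)\cdot\mathbb E[\mathrm{ALG}]$, as required.

### 4.2 Proof of Lemma 4

**Feasibility.** A booking counted in $w(I)$ has energy at most $\varepsilon h\le\Gamma(I)/(8H)$. Step 1 therefore keeps $w(I)\le\Gamma(I)/(4H)$. From now on, $w(I)$ denotes the final value.

The function $q_I$ is supported on $\hat I:=[u,u+2h)$. Induction on the level gives $\int q_I\le w(I)$, because a child $I'$ borrows at most $\int q_{I'}$. Every booking or repayment in $q_I$ has power at most $2/h$ times its booked or borrowed energy. Hence

$$\int q_I\le\frac{\Gamma(I)}{4H},\qquad q_I(t)\le\frac{2w(I)}h\le\frac{\Gamma(I)}{2Hh}.$$

So node $I$ takes power at most $1/(2H)$ from the grid and at most $R_n/(2H)$ from lender $n$. Its loan from $n$ is at most $E_n/(4H)$ and is repaid by $d_n$ at power at most $R_n/(4H)$.

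At any time, each level has at most two nodes drawing power, one being repaid and three with outstanding loans. Summing over the $H$ levels shows that the grid supplies at most 1. It also shows that, after $f_n$, EV $n$ has power in $[-R_n,R_n]$ and charge in $[E_n/4,E_n]$. Before $f_n$ it only charges, at power at most $R_n$, and its first booking ensures $f_n\le d_n$.

Top-level nodes have no lenders, since $3\cdot2^{H-1}>\delta$. Every repayment is therefore supplied by a parent node, and $\sum_ny_n$ equals the sum of the grid shares. This proves (1).

**Covering the refusals.** Call $I$ *saturated* if $w(I)\ge\Gamma(I)/(8H)$. Let $\mathcal S$ be the set of maximal saturated nodes, which are disjoint.

The top-ups granted to EV $n$ total at most $E_n$, because all but the last are delivered in full and the last is at most the remaining demand. All granted bookings thus total at most $2A$, and

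$$\sum_{I\in\mathcal S}\Gamma(I)\le8H\sum_{I\in\mathcal S}w(I)\le16HA. \tag{5}$$

Let $Z=\bigcup_{I\in\mathcal S}\hat I$. The interval of every refused booking lies in $Z$. In particular, $Z$ contains the whole stay of every rejected EV.

Let $\mathcal B$ be the set of EVs admitted by both the algorithm and the optimum. Integrating the offline capacity constraint over $Z$ gives

$$X_1\le A+|Z|+\sum_{n\in\mathcal B}\Big(-\int_Zy_n^*\Big). \tag{6}$$

**Bounding the offline discharge.** Order $\mathcal S$ from left to right. Let $Z_I$ be $\hat I$ with all earlier intervals $\hat I'$ removed. The nonempty sets $Z_I$ are intervals that partition $Z$, and

$$-\int_{Z_I}y_n^*\le\min\{E_n,2hR_n\}.$$

Fix $n\in\mathcal B$. Pieces with $u\ge d_n$ contribute nothing. We divide the others into three cases.

**Case (i): $n$ is a lender for $I$.** The piece contributes at most $2c_n(I)$.

**Case (ii): $Z_I$ ends by time $f_n-1$.** These pieces together form $Z\cap[0,t^*)$ for some $t^*\le f_n-1$. Since $s_n^*(t^*)\ge0$, their total contribution is at most

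$$\int_{[a_n,t^*)\setminus Z}y_n^*\le R_n\,\big|[a_n,t^*)\setminus Z\big|.$$

Each point of $[a_n,t^*)\setminus Z$ lies in an interval $[a_n+i,a_n+i+1)$ that ends before $f_n$ and whose top-up was granted. The EV is not full at the end of that interval, so the top-up had size $R_n-E_n/\ell_n$. The algorithm therefore delivered exactly $R_n$ to it there. There are at most $E_n/R_n$ such intervals, so this case contributes at most $E_n$ in total.

**Case (iii): all remaining pieces.** Here $u\in(f_n-1-2h,f_n)$ or $u\in(d_n-3h,d_n)$. At most six nodes per level satisfy this, and each contributes at most $E_n$.

Substitute these bounds and $|Z|\le\sum_{I\in\mathcal S}2|I|$ into (6). By (5),

$$X_1\le A+2\sum_{I\in\mathcal S}\Gamma(I)+(6H+1)A\le40HA.\qquad∎$$

### 4.3 Proof of Lemma 5

**Feasibility.** A customer has $E_n\le b/32$ and charges at power at most $2E_n/b$. Customers from at most two blocks are present at once. If $\kappa=1$, each block sells at most $b/4$, so the grid draw is at most 1.

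Now let $\kappa>1$. Then $\Lambda\kappa b\le\tau$, so $2b\le\tau$ and $2\tau\le Q\le\delta$. Customers stay too briefly to join a team. An eligible EV has $E_n\le\tau/32$, so each team has total demand at most $Q/4$. At most four teams are fed at once. The grid draw equals the total feed and hence lies in $[0,1]$.

Each block sells at most $\kappa b/32$, and each epoch sells at most $\tau/16$. A member of a complete team supplies a fraction at most $8E_n/Q$ of these sales. It therefore lends at power at most $E_n/(2\tau)\le R_n/2$ per block, and lends energy at most $E_n/(2\kappa)$ to the customers of one epoch. Its feed is at most $E_n/Q\le R_n$, so its rate limit holds.

To see that its charge stays nonnegative, suppose that member $n$ is lending at time $t'$. By steps 3 and 4, it was present and fed throughout $[t'-\tau,t']$. The customers served in this interval arrived in at most two epochs, so $n$ lent at most $E_n/\kappa$ during it.

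- If $n$ was full at some point of the interval, then $s_n(t')\ge E_n-E_n/\kappa\ge0$.
- Otherwise it received $\tau E_n/Q=E_n/\kappa$, so $s_n(t')\ge s_n(t'-\tau)$.

The charge does not decrease while $n$ is not lending. Induction over time in steps of $\tau$ gives $s_n\ge0$.

Finally, let $i$ be the last team containing $n$. The EV lends nothing from epoch $i+2$ onward and is fed throughout that epoch. It therefore departs full.

**An offline energy bound.** For all $t_1\le t_2$,

$$\sum_{n\text{ admitted offline}:\ a_n\in[t_1,t_2]}E_n\le t_2-t_1+\delta. \tag{7}$$

Indeed, over $[t_1,t_2+\delta]$ these EVs gain their whole demand. Every other EV has nonnegative net gain, because earlier arrivals end full and later arrivals start empty.

For each $b$ and each block $B$ of length $b$, let $X_B$ be the demand admitted offline from the customers that arrive in $B$. Put $x_B=X_B\Lambda/\delta$. The $X_B$ sum to $X_\pi$ over all $b$ and $B$, so it suffices to credit each block with expected sales $\Omega(x_B)$.

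**Light blocks.** Call $B$ *light* if $x_B\le280\sqrt b$. With probability $1/(16\sqrt b)$, the algorithm draws this $b$ and $\kappa=1$. It then sells at least $\min\{X_B,b/8\}$ in $B$. Since $b<2\delta$, the expected sales are at least

$$\tfrac1{16}\min\{X_B/\sqrt b,\ \sqrt b/8\}=\Omega(x_B).$$

**Heavy blocks.** For any other block, put $r=\lfloor x_B/280\rfloor\ge1$ and $\kappa_B=2^r$. By (7), $x_B\le3\Lambda$, so $\Lambda\ge90$ and $r\le\Lambda/90$. Also $b<(r+1)^2\le4^r$. Thus every possible $\tau$ satisfies

$$\Lambda\kappa_Bb\le\Lambda2^{\Lambda/30}\le2^{\Lambda/4}\le\tau. \tag{8}$$

The next proposition shows that a heavy block forces a supply of suitable lenders at many time scales.

**Proposition 6.** *Let $B=[t,t+b)$ be heavy, and suppose that the algorithm draws $b$ and $\kappa=\kappa_B$. Then $B$ is open for at least half of the values of $\tau$.*

*Proof.* The customers arriving in $B$ stay within $[t-\tau,t+\tau)$. An EV can have negative net gain over this interval only if $a_n\le t-\tau$ and $d_n>t+\tau$. Let $F_\tau$ be the set of such EVs admitted offline. The capacity constraint gives

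$$X_B\le2\tau+\sum_{n\in F_\tau}\min\{E_n,2\tau R_n\}. \tag{9}$$

Call $n\in F_\tau$ *unsuitable* if $E_n>\tau R_n$ or $d_n<t+3\kappa\tau$. Fix $n$ and sum its terms in (9) over the values of $\tau$ for which it is unsuitable.

- The values with $\tau<E_n/R_n$ contribute a geometric sum of at most $4E_n$.
- At most $r+2$ powers of two satisfy $\tau<d_n-t<3\kappa\tau$, and each contributes at most $E_n$.

All these EVs arrive in $[t-\delta,t]$, so by (7) their total demand is at most $2\delta$. The unsuitable terms, summed over all $\tau$, are therefore at most

$$2\delta(r+6)\le14\delta r\le X_B\Lambda/20.$$

They exceed $X_B/2$ for at most $\Lambda/10$ values of $\tau$, out of at least $\Lambda/4-1\ge\Lambda/5$ values.

For each remaining $\tau$, (9) shows that the suitable EVs have total demand at least $X_B/2-2\tau$. This is at least $Q$, because $X_B\ge280\delta/\Lambda$, while (8) gives $Q+2\tau\le2\kappa\tau\le2\delta/\Lambda$.

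The suitable EVs arrive by time $t-\tau$ and are eligible for the team of the epoch containing $t$. If that team were still incomplete, all of them would have joined it, a contradiction. ∎

Fix a draw $(b,\kappa,\tau)$. Call a heavy block *good* if $\kappa_B=\kappa$ and the block is open. By (7) and $Q\le\delta$, an epoch contains fewer than $\Lambda$ good blocks. The customers of each good block demand at least $X_B\ge\kappa b/64$.

Either every good block of the epoch sells at least $\kappa b/64$, or the epoch's sales reach $\tau/32\ge\Lambda\kappa b/64$. In both cases we can credit $\kappa b/64$ to each good block.

By Proposition 6, the expected credit of a heavy block is at least

$$\frac1{4\sqrt b}\cdot\frac1{4\sqrt{\kappa_B}}\cdot\frac12\cdot\frac{\kappa_Bb}{64}\ge\frac{2^{r/2}}{2048}=\Omega(x_B),$$

since $x_B<280(r+1)\le560\cdot2^{r/2}$. Light blocks are credited only when $\kappa=1$ and heavy blocks only when $\kappa>1$, so no sale is counted twice. This proves Lemma 5. ∎

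## 5 Related Work

One line of work studies competitive admission to a limited resource. Logarithmic bounds in the value ratio appear in online knapsack [2], and in the duration ratio in interval scheduling [3]. Sun et al. [4] combine the two for items with departures. Bostandoost et al. [1], the closest work to ours, add flexible schedules and energy costs.

For jobs of fixed rate and duration, Ekbatani et al. [5] prove a lower bound of $\ln(\rho\delta)+\Omega(1)$ and match it up to a doubly logarithmic term. Chen et al. [6] improve that term and allow values to drift. In these models a request never supplies capacity to another.

A second line studies stations with bidirectional chargers. Koufakis et al. [7] give integer programs and an online reoptimization method for V2V transfers, including the idea of charging parked EVs early so that they can lend later. Ghosh and Aggarwal [8] and Hematiboroujeni et al. [9] design price menus for charging with discharge options. We are not aware of an earlier superlogarithmic lower bound for problem (1).

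Several of our tools are standard. The escalating rush values follow the usual knapsack lower bound [2]. Constant-power charging is the average-rate rule of [11]. The random choice of parameters follows the classify-and-randomly-select method of [12]. The new ingredients are the relay with staggered departures, the hierarchy of loans with its covering argument, and the count over time scales in Proposition 6.

## 6 Conclusions

The logarithmic guarantee for joint pricing and scheduling does not extend to stations where EVs lend energy to one another. For a flat tariff and small rates, the worst-case ratio becomes $\theta^{1/2+o(1)}$. We determined its order exactly when $\rho\ge\delta\ln\delta$ and when $\rho$ is bounded.

Two gaps remain. For intermediate $\rho$, our bounds differ by a factor of up to $O(\ln^2\delta)$. For time-varying tariffs, each bound loses the factor $M$, and we do not know the optimal dependence on it.
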